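\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\qedbox}{\hfill$\blacksquare$\par\medskip}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\qedbox}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bG}{\bar G}
\newcommand{\bu}{\mathbf{u}}

\begin{document}

\begin{center}
{\LARGE Pooling Versus Information in a Single-Class Model\\[4pt]
of Volunteer Engagement}\\[12pt]
{\small Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
\noindent A non-profit can time its volunteer engagement activities using only the length of its sign-up list, or it can also track individual volunteers. Tracking is useless when the repose times between shifts are exponential. Otherwise, it leads to a control problem whose dimension grows with the number of volunteers. We bound the value of such information in a model with one class of repeat volunteers, exponential service, and activities that speed up repose. Without cancellations, we prove that a nested threshold policy in a system of twice the size costs no more per volunteer than any policy in the original system, even one that knows how much repose each volunteer has left. This holds for every system size and every repose distribution with finite mean, and the factor two cannot be lowered. In heavy traffic, the scaled optimal cost therefore lies between the values of two Brownian control problems whose variances differ by a factor of two. We extend the heavy traffic bounds to systems with cancellations when the repose hazard rate is monotone, and we sharpen them for policies that see only past behavior. With Erlang-2 repose times and no cancellations, tracking is worth at most a 1.2\% reduction in variance. The finite-system bound also holds for pricing a single reusable resource.
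\end{abstract}

\section{Introduction}

Food banks and similar organizations draw much of their labor from people who volunteer repeatedly. After a shift, a volunteer stays away for a period of repose and then signs up again. The organization can shorten this period through costly engagement activities, and it loses output whenever its sign-up list is empty. \citet{ATLF} model this trade-off as a queueing network and solve its Brownian approximation. They obtain a nested threshold policy, which turns on more expensive activities as the list gets shorter.

That policy ignores what the organization knows about the volunteers in repose. Nothing is lost by ignoring their histories if repose times are exponential, as \citet{ATLF} assume. However, a volunteer who comes once a month is far from memoryless, and at the other extreme, \citet{Zhang} find heavy-tailed gaps in volunteer participation data. A sign-up system records when each person last worked, and the organization could even ask when each person plans to return. In this paper, we ask how much such information can be worth.

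We study one class of repeat volunteers with a general repose distribution. Service times are exponential, and engagement activities speed up the passage of repose. The state then includes a clock for each volunteer in repose, so the usual reduction to a one-dimensional workload is not available. We show that the optimal cost is nevertheless bracketed by the values of two one-dimensional problems. There are three main results.

First, when volunteers do not cancel, pooling two organizations is at least as valuable as knowing the remaining repose of every volunteer (Theorem~\ref{thm:pool}). The pooled organization has twice the volunteers, capacity and cost rates, and it uses only a nested threshold policy. The inequality has no error term, and it needs no assumption on the system size, the load, or the repose distribution beyond a finite mean.

Second, in heavy traffic, no such informed policy beats the value of the Brownian control problem with half the variance (Theorem~\ref{thm:ht}). Here cancellations are allowed if the repose distribution has a monotone hazard rate. For policies that see only past behavior, one half is replaced by an explicit constant $\chi_G\ge 1/2$ of the repose distribution $G$. Without cancellations, $\chi_G\ge0.988$ for the Erlang-2 distribution.

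Third, the factors two and one half are best possible (Theorem~\ref{thm:sharp}). They are approached with constant repose times and a single activity. In particular, nested threshold policies need not be asymptotically optimal once repose times have memory.

Methodologically, we do not study the Bellman equation of the high-dimensional problem. We fix a future date and consider, for each lead time, the part of the state on that date that is already determined. We normalize these random variables to have the same mean and take their greatest lower bound in the convex order. Whatever the policy, this lower bound satisfies a one-dimensional balance inequality, which can be tested against the Bellman equation of a memoryless system.

\paragraph{Literature Review.}
Our model and its Brownian approximation come from \citet{ATLF}, who build on the drift rate control problem of \citet{AHS}. They allow several classes and one-time volunteers, which we do not. \citet{KP} and \citet{AA} prove limit theorems for uncontrolled closed networks with infinite-server nodes. The former allow general sojourn times, and their limit has memory.

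After a time change, the volunteers in repose form a loss system with a controlled arrival rate. For exponential holding times, threshold admission is optimal in such systems \citep{Miller}. \citet{MZ} show by examples that the form of the optimal policy can change for other holding times. \citet{HL} prove asymptotic optimality of trunk reservation on the fluid scale. The performance of policies that use only the occupancy depends on holding times only through their mean \citep{Brumelle,Zachary}.

The closest work is \citet{BMZ}. They use this insensitivity to optimize stock-dependent prices for a reusable resource with general usage times, and they determine the order of the loss within that class up to logarithmic factors. \citet{XGK} obtain logarithmic losses in overloaded loss networks, and \citet{BES} and \citet{ES} give constant-factor revenue guarantees for static prices. Our comparison is exact at each system size and has a sharp constant. This matters in the volunteer model, where the entire cost is of diffusion order.

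\citet{SSX} and \citet{Bray} study the value of seeing future events in Markovian queues. Our informed manager learns the length of a repose when it begins, but does not foresee service completions or cancellations. Measuring an advantage by the extra scale that offsets it follows \citet{BK} and \citet{KaP}. The benefits of pooling in uncontrolled systems are studied by \citet{SW}.

\section{Model}\label{sec:model}

There are $k$ volunteers, all initially on the sign-up list, and $Q(t)$ denotes the length of the list. While $Q(t)>0$, shifts are completed at rate $\mu>0$. Each listed volunteer also cancels at rate $\gamma\ge0$. A volunteer who leaves the list in either way enters repose and draws an independent \emph{requirement} $S$ from a distribution $G$ on $(0,\infty)$. We normalize its mean to one and write
\[
\bG(t)=\PP(S>t),\qquad \bG_e(t)=\int_t^\infty \bG(s)\,ds .
\]

At each time, the non-profit chooses $\delta\in\{0,1\}^L$, where $\delta_l=1$ means that activity $l$ is in use. Given positive constants $r,\hat r_l,F_l$, let
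\[
R(\delta)=r+\sum_{l=1}^L\hat r_l\delta_l,\qquad F(\delta)=\sum_{l=1}^LF_l\delta_l .
\]
Each requirement is depleted at rate $R(\delta)$, and the volunteer signs up when it reaches zero. If $G$ is exponential, then $R(\delta)$ is the repose exit rate and we recover the one-class model of \citet{ATLF}. Idleness costs $p>0$ per unit of time, so the cost of a policy is
\begin{equation}\label{eq:cost}
\limsup_{T\to\infty}\frac1T\,\E\int_0^T\big(F(\delta(t))+p\one_{\{Q(t)=0\}}\big)dt .
\end{equation}

We consider two classes of policies. An \emph{informed policy} is predictable with respect to some filtration in which the exits from the list, marked by their requirements, are adapted and have intensity
$(\mu\one_{\{Q(t-)>0\}}+\gamma Q(t-))\,dt\,G(ds)$.
Thus, it may use each requirement as soon as it is drawn. A \emph{tracking policy} is a function of the past exits and sign-ups of each volunteer and of an independent random seed. We denote the infimum of \eqref{eq:cost} over the two classes by $J^{\rm in}_G\le J^{\rm tr}_G$.

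It will be convenient to measure time by the \emph{repose clock} $\tau(t)=\int_0^tR(\delta(s))ds$. In clock time $u$, a repose lasts exactly $S$, and volunteers enter repose with intensity
\begin{equation}\label{eq:lambda}
\lambda(u)=\frac{\mu\one_{\{Q>0\}}+\gamma Q}{R(\delta)} .
\end{equation}

The next proposition combines a standard birth--death recursion \citep[cf.][]{GH} with insensitivity. It is proved in the Online Supplement Section~\ref{app:bd}.

\begin{proposition}\label{prop:bd}
There exist $\beta>0$ and $p/\mu=y_0\ge y_1\ge\dots\ge y_k=y_{k+1}>0$ such that
\begin{equation}\label{eq:bd}
\beta=\min_\delta\big\{F(\delta)-R(\delta)(k-q)y_{q+1}+(\mu+\gamma q)y_q\big\},\qquad q=0,\dots,k .
\end{equation}
The policy that uses activity $l$ when $(k-Q)y_{Q+1}>F_l/\hat r_l$ is a nested threshold policy, and its cost is $\beta$ for every $G$. If $G$ is exponential, no tracking policy costs less.
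\end{proposition}

Thus, among tracking policies, the nested threshold policy minimizes the worst-case cost over $G$. What remains is to determine how much better one can do for a given $G$.

For $m\ge1$ with $mk$ an integer, the \emph{$m$-fold pooled system} has $mk$ volunteers, service rate $m\mu$, and cost rates $mF_l$ and $mp$. The other parameters are unchanged. In particular, the cost of a lost shift and the cost of an activity per volunteer are unchanged. Let $V(m)$ be the constant $\beta$ of this system divided by $m$. It does not depend on $G$, and it is computed from the recursion \eqref{eq:bd}.

\section{A Pooling Bound for Systems of Any Size}\label{sec:pool}

\begin{theorem}\label{thm:pool}
Suppose that $\gamma=0$. For every $k$, every $G$, and all rates and costs,
\[
V(2)\le J^{\rm in}_G\le J^{\rm tr}_G\le V(1).
\]
If $\gamma>0$, the same inequalities hold with $V(2)$ computed at $\gamma=0$.
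\end{theorem}

To see why two is the natural factor, note that in a balanced system, sign-ups and service completions contribute equally to the fluctuations of the list. Information about repose concerns only the sign-ups. Pooling halves the variance of both, measured on a per-volunteer scale. This is not a proof, because each completion returns later as a sign-up, and the manager can shape that pattern. The proof rests on the following inequality, which involves neither the costs nor $G$.

\begin{proposition}\label{prop:key}
Consider an initially empty system in which arrivals, marked by their holding times, have intensity $\lambda(u)\,du\,G(ds)$ in some filtration. Suppose that $\lambda$ is bounded by a constant and that at most $k$ customers are ever present. Let $\tau_T$ be stopping times with $cT\le\tau_T\le c'T$ for constants $0<c\le c'$. For a nonincreasing sequence $y_0,y_1,\dots$ in $[0,\infty)$, define
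\[
\Gamma(x)=\inf_{q=0,1,\dots}\big\{xy_q-(k-q/2)\,y_{q+1}\big\},\qquad x\ge0 .
\]
Then $\limsup_{T\to\infty}T^{-1}\E\int_0^{\tau_T}\Gamma(\lambda(u))\,du\le0$.
\end{proposition}

Proposition~\ref{prop:key} also applies to the pricing model of \citet{BMZ}. A firm has $k$ reusable units with usage distribution $G$. It chooses a sales intensity $\lambda\in[0,\Lambda]$, which must be zero when no unit is free, and it earns at rate $g(\lambda)$. Here $g$ is continuous and $g(0)=0$. In the doubled market, there are $2k$ units, and the choice $\lambda$ gives intensity $2\lambda$ and reward rate $2g(\lambda)$.

\begin{corollary}\label{cor:price}
No policy, even one that knows all remaining usage times, has a long-run average reward above half that of the best stock-dependent policy in the doubled market.
\end{corollary}

The results of this section are proved in the Online Supplement Section~\ref{app:pool}.

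\section{Bounds from the Approximating Brownian Control Problem}\label{sec:ht}

We now use the scaling of \citet{ATLF}, with the time unit chosen so that the nominal repose rate is one.

\paragraph{Heavy Traffic Assumption.} The distribution $G$ and the rate $\gamma$ are fixed. In the $n$th system,
\[
k^n=\mu^n=n,\quad r^n=1+\frac{\theta_0}{\sqrt n},\quad \hat r_l^n=\frac{\eta_l}{\sqrt n},\quad F_l^n=\sqrt nF_l,\quad p^n=np,
\]
where $\theta_0<0$, $\eta_l>0$ and $0<F_1/\eta_1<\dots<F_L/\eta_L<p$.

\medskip
Under this assumption, $F(\delta)=\sum_lF_l\delta_l$ denotes the scaled cost. Let $\theta(\delta)=\theta_0+\sum_l\eta_l\delta_l$, let $\theta_L$ be its largest value, and let $\kappa=1+\gamma$. For $\chi>0$, consider the reflected diffusion
\[
dW=(\theta(\delta)-\kappa W)\,dt+\sqrt{2\chi}\,dB+dU,\qquad W\ge0,
\]
with cost $F(\delta)\,dt+p\,dU$. The Brownian approximation of the memoryless model is the case $\chi=1$. Let $\phi(y)=\max_\delta\{\theta(\delta)y-F(\delta)\}$. Theorem~1 of \citet{ATLF}, applied with variance $2\chi$, gives a constant $\beta^*(\chi)>0$ and a decreasing, continuously differentiable function $y$ (their $p-v$) such that
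\begin{equation}\label{eq:hjb}
\beta^*(\chi)=\kappa w\,y(w)-\chi y'(w)-\phi(y(w)),\quad w\ge0,\qquad y(0)=p,\quad y(\infty)=0 .
\end{equation}
Their Theorem~2 identifies $\beta^*(\chi)$ as the optimal average cost. The next proposition shows that pooling corresponds to a reduction in variance.

\begin{proposition}\label{prop:conv}
For rational $m\ge1$, $V^n(m)/\sqrt n\to\beta^*(1/m)$ as $n\to\infty$ with $mn$ an integer.
\end{proposition}

Cancellations feed the length of the list back into the flow entering repose. To describe this feedback, let $*$ denote convolution on $[0,\infty)$, and define $K$, $v$ and $t^*\in(0,\infty]$ by
\begin{equation}\label{eq:K}
K=\bG-\gamma\,\bG*K,\qquad v(t)=1-\kappa\int_0^tK(x)\,dx,\qquad t^*=\inf\{t:v(t)=0\}.
\end{equation}
The function $K$ describes the response of the list to a short burst of engagement.

\paragraph{Condition (M).} $K(t)\ge0$ for all $t<t^*$.

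\medskip
Similarly, $K_s(t)=\one_{\{s>t\}}-\gamma\int_0^{s\wedge t}K(t-x)\,dx$ describes the effect of one repose of length $s$. Define
\begin{align}
\Sigma^{\rm in}(t)&=\int_0^t\E\big[K_S(a)^2\big]da,\qquad
\Sigma^{\rm tr}(t)=\Sigma^{\rm in}(t)+\int_0^\infty\bG(a)\,{\rm Var}\big(K_S(a+t)\,\big|\,S>a\big)\,da,\label{eq:Sigma}\\
\chi_G&=\inf_{0<t<t^*}\frac{\kappa\,\Sigma^{\rm tr}(t)}{1-v(t)^2}.\label{eq:chi}
\end{align}
As the proof will show, $\Sigma^{\rm in}(t)$ and $\Sigma^{\rm tr}(t)$ are the error variances in forecasting the noise in the scaled list $t$ units ahead, under the two kinds of information.

\begin{proposition}\label{prop:K}
(i) $K$ is integrable, and $\int_0^\infty K=1/\kappa$.

(ii) Condition (M) holds if $\gamma=0$. It holds for all $\gamma$ if $G$ has a nonincreasing hazard rate or a nonincreasing mean residual life $\bG_e/\bG$. The last class contains the constant distribution and all distributions with a nondecreasing hazard rate.

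(iii) Under Condition (M), $\kappa\Sigma^{\rm in}(t)\ge(1-v(t)^2)/2$ for $t<t^*$. In particular, $\chi_G\ge1/2$.
\end{proposition}

Part (ii) covers the gamma, Weibull and uniform distributions, and all mixtures of exponentials. Propositions~\ref{prop:conv} and~\ref{prop:K} are proved in the Online Supplement Section~\ref{app:aux}, and the next two results in Section~\ref{app:ht}.

\begin{theorem}\label{thm:ht}
Under the heavy traffic assumption and Condition (M),
\[
\beta^*(1/2)\le\liminf_{n\to\infty}\frac{J^{{\rm in},n}_G}{\sqrt n},\qquad
\beta^*(\chi_G)\le\liminf_{n\to\infty}\frac{J^{{\rm tr},n}_G}{\sqrt n}\le\limsup_{n\to\infty}\frac{J^{{\rm tr},n}_G}{\sqrt n}\le\beta^*(1).
\]
In particular, $J^{{\rm in},n}_G\ge V^n(2)-o(\sqrt n)$, where both systems have cancellation rate $\gamma$.
\end{theorem}

\begin{corollary}\label{cor:ratio}
Under the same assumptions, let $(J^n,\chi)$ be either $(J_G^{{\rm in},n},1/2)$ or $(J_G^{{\rm tr},n},\chi_G\wedge1)$. The cost $V^n(1)$ of the nested threshold policy satisfies
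\[
\limsup_{n\to\infty}\frac{V^n(1)}{J^n}\le\frac1\chi\exp\Big\{\frac{(1-\chi)(\theta_L^+)^2}{2\chi\kappa}\Big\}.
\]
If $\theta_L\le0$, the right-hand side can be replaced by $1/\sqrt\chi$, which is at most $\sqrt2$.
\end{corollary}

\subsection{Sharpness of the Factor Two}

\begin{theorem}\label{thm:sharp}
Let $\gamma=0$ and $S\equiv1$. For each $\chi\in(1/2,1]$, there are heavy traffic parameters with $L=1$ such that
$\limsup_{n}J^{{\rm tr},n}_G/\sqrt n<\beta^*(\chi)$.
Consequently, for each rational $m\in[1,2)$, there is a finite system with $J^{\rm tr}_G<V(m)$.
\end{theorem}

The policy that achieves this does not react to the length of the list. It uses engagement to keep the flow into repose even, so that the volunteers later return evenly. See the Online Supplement Section~\ref{app:sharp}.

\section{Examples}

\paragraph{Exponential repose.} Here $K(t)=v(t)=e^{-\kappa t}$. Let $M(x)=\one_{\{S\le x\}}-S\wedge x$, which is a martingale with $\E\,d\langle M\rangle(x)=e^{-x}dx$. Then $K_S(a)=K(a)-\int_0^aK(a-x)\,dM(x)$, and \eqref{eq:Sigma} gives $\Sigma^{\rm tr}(t)=2\int_0^tK^2$. Hence $\chi_G=1$ for every $\gamma$, and the bounds for tracking policies coincide.

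\paragraph{No cancellations.} If $\gamma=0$, then $K=\bG$ and $v=\bG_e$, so that
\begin{equation}\label{eq:chi0}
\chi_G=\inf_{0<t<t^*}\frac{1-\int_0^{t^*}\bG(a+t)^2/\bG(a)\,da}{1-\bG_e(t)^2}.
\end{equation}
By the Cauchy--Schwarz inequality, $\chi_G\le1$, with equality only if $\bG(a+t)/\bG(a)$ does not depend on $a$, that is, only if $G$ is exponential. For constant repose times, the ratio in \eqref{eq:chi0} is $1/(2-t)$, and $\chi_G=1/2$.

\paragraph{Erlang-2 repose.} Let $\gamma=0$ and $\bG(t)=(1+2t)e^{-2t}$, which has half the variance of the exponential distribution. With $c=\int_0^\infty e^{-x}(1+x)^{-1}dx<0.5964$, the ratio in \eqref{eq:chi0} equals
\[
1-\frac{(2c-1)\,t^2}{e^{4t}-(1+t)^2}.
\]
The denominator is at least $2t+7t^2+32t^3/3\ge16.2\,t^2$, so $\chi_G\ge0.988$. Thus, in heavy traffic, tracking is worth at most a 1.2\% reduction in variance, whatever the costs. If $\theta_L\le0$, the nested threshold policy is asymptotically within 0.7\% of the best tracking policy.

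\section{Concluding remarks}

For one class of repeat volunteers without cancellations, the nested threshold policy needs only the mean repose time, and doubling the scale of the operation makes up for all the information about repose that it ignores. No smaller increase suffices in general. With cancellations, the same comparison holds in heavy traffic when the repose hazard rate is monotone.

Several questions remain. We have not shown that $V(2)$, computed with cancellations, is a lower bound in finite systems, or in heavy traffic without Condition (M). We also do not claim that $\beta^*(\chi_G)$ is attained for a given non-exponential $G$. Finally, activities that target particular classes destroy the balance on which insensitivity rests, so both bounds would need new arguments in the multiclass model.

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\Large\bf Online Supplement: Proofs}\end{center}

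\section{Proof of Proposition \ref{prop:bd}}\label{app:bd}

Let $b_q=(k-q)y_{q+1}$. Equation \eqref{eq:bd} reads
\[
(\mu+\gamma q)y_q=\beta+\max_\delta\{R(\delta)b_q-F(\delta)\}.
\]
Given $\beta\ge0$, it determines $y_k,\dots,y_0$ in turn. The resulting $y_0$ is continuous in $\beta$, vanishes at $\beta=0$, and is at least $\beta/\mu$. Hence $y_0=p/\mu$ for some $\beta>0$, and then all $y_q$ are positive. We have $b_{k-1}\ge b_k=0$. Moreover, $b_{q-1}\ge b_q$ implies $y_{q-1}\ge y_q$, which implies $b_{q-2}\ge b_{q-1}$. So both sequences are nonincreasing, and the minimizer in \eqref{eq:bd} is the stated nested threshold policy.

Suppose that $G$ is exponential. Under a tracking policy, sign-ups have intensity $R(\delta)(k-Q)$ given the observed history. The expression in braces in \eqref{eq:bd} is then the cost rate plus the drift of $-\sum_{i=1}^{Q}y_i$. By Dynkin's formula, every tracking policy costs at least $\beta$, and the threshold policy costs exactly $\beta$.

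For general $G$, we use the following insensitivity theorem \citep{Brumelle,Zachary}. Suppose that customers arrive at rate $\lambda_x$ when $x$ are present, that $\lambda_k=0$, and that holding times are i.i.d.\ with mean one. Then the long-run fraction of time with $x$ present is proportional to $\lambda_0\cdots\lambda_{x-1}/x!$. By \eqref{eq:lambda}, this applies in clock time under the threshold policy. The cost \eqref{eq:cost} is the ratio of the clock-time averages of $(F+p\one_{\{Q=0\}})/R$ and $1/R$, so it does not depend on $G$. \qedbox

\section{Proofs of the Results in Section \ref{sec:pool}}\label{app:pool}

For an integrable random variable $Y$, let $\cL(Y,\alpha)$ be the integral of its quantile function over $[0,\alpha]$, and let $\cH(Y,z)=\E(z-Y)^+$. We use the following standard facts. These two convex functions are conjugate:
\begin{equation}\label{eq:dual}
\cL(Y,\alpha)=\sup_z\{\alpha z-\cH(Y,z)\},\qquad \cH(Y,z)=\sup_{0<\alpha<1}\{\alpha z-\cL(Y,\alpha)\}.
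\end{equation}
We have $\cL(Y,\alpha)+\cH(Y,z)=\alpha z$ exactly when $\PP(Y<z)\le\alpha\le\PP(Y\le z)$. On an atomless space, $\cL(Y,\alpha)$ is the minimum of $\E[Y;A]$ over events of probability $\alpha$, and $-\cL(-Y,\alpha)$ is the maximum. Also, $\cL(Y,\alpha)\le\alpha\E Y$. Finally, a bounded, nonnegative convex function on $[0,1)$ that vanishes at zero equals $\cL(X,\cdot)$ for some integrable $X\ge0$. Taking a supremum of such functions is the usual construction of a greatest lower bound in the convex order \citep[see][]{MS}.

In the setting of Proposition~\ref{prop:key}, let $M_t(u)$ be the number of customers who have arrived by time $u$ and will leave after time $u+t$. For a process $x$, let $\hat\E_T[x]=\E\int_0^{\tau_T}x(u)\,du/\E\tau_T$. It suffices to show that $\limsup_T\hat\E_T\Gamma(\lambda)\le0$.

Choose a sequence $T\to\infty$ that attains this upper limit, and along which the law of $\lambda$ under $\hat\E_T$ converges weakly. From now on, $\lambda$ also denotes a random variable with the limit law. Let $\bar\lambda=\E\lambda$ and $\Psi(\alpha)=-\cL(-\lambda,\alpha)$. The function $\Psi$ is continuous, concave and nondecreasing.

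Since $M_t\in\{0,\dots,k\}$ is monotone in $t$, Helly's theorem gives a further subsequence along which the law of $M_t$ converges for every $t\ge0$. For $v\in(0,1]$, let $Y_v$ have the limit law at the unique $t$ with $\bG_e(t)=v$. The first lemma shows that $G$ disappears on this scale.

\begin{lemma}\label{lem:limit}
The law of $Y_v$ is continuous in $v$, and $\E Y_v=\bar\lambda v$. For integers $x\ge0$ and $0<w<v\le1$,
\begin{equation}\label{eq:flux}
\cH(Y_w,x)-\cH(Y_v,x)\le\int_w^v\Psi\big(\PP(Y_s\le x-1)\big)\,ds .
\end{equation}
\end{lemma}

\begin{proof}
Fix $t'<t$ and a function $f$ on $\{0,\dots,k+1\}$. For each $u$, the process $s\mapsto M_{t-s}(u+s)$, $0\le s\le t$, is a counting process with intensity $\lambda(u+s)\bG(t-s)$. Apply the compensation formula to $f$ of this process over $[0,t-t']$, on the event $\{u<\tau_T\}$, which is known at time $u$. Then integrate over $u$. Shifting the argument of a bounded process by at most $t$ changes its integral over $[0,\tau_T]$ by a bounded amount. Therefore
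\begin{equation}\label{eq:comp}
\hat\E_Tf(M_{t'})-\hat\E_Tf(M_t)=\int_{t'}^t\bG(s)\,\hat\E_T\big[\lambda\,(f(M_s+1)-f(M_s))\big]\,ds+O(1/T).
\end{equation}
Indicator functions $f$ show that the limit law is Lipschitz in $\bG_e(t)$. Next take $f(j)=j$, pass to the limit in $T$, and let $t\to\infty$. Since $\hat\E_TM_t$ is at most a constant times $\bG_e(t)$, this gives $\E Y_v=\bar\lambda v$.

Finally, take $f(j)=(x-j)^+$. The expectation inside the integral in \eqref{eq:comp} is then $-\hat\E_T[\lambda;M_s\le x-1]$. The integral of $\lambda$ over an event of probability $\alpha$ is at most $\Psi_T(\alpha)$, the analogue of $\Psi$ under $\hat\E_T$. Since $\lambda$ is bounded, $\Psi_T\to\Psi$ uniformly. Passing to the limit and changing variables gives \eqref{eq:flux}.
\end{proof}

\begin{lemma}\label{lem:inf}
There is a random variable $X\in[0,k]$ with $\E X=\bar\lambda$ such that
\begin{equation}\label{eq:wave}
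\E[X;X\le z]\le\Psi\big(\PP(X+U\le z)\big),\qquad z\in\mathbb R,
\end{equation}
where $U$ is uniform on $[0,1]$ and independent of $X$.
\end{lemma}

\begin{proof}
Let $\ell(\alpha)=\sup_{0<v\le1}\cL(Y_v,\alpha)/v$. This function is convex and nonnegative. It satisfies $\bar\lambda-k(1-\alpha)\le\ell(\alpha)\le\bar\lambda\alpha$, where the lower bound comes from $v=1$. Hence $\ell=\cL(X,\cdot)$ for some $X\in[0,k]$ with mean $\bar\lambda$. By \eqref{eq:dual},
\begin{equation}\label{eq:below}
\cH(X,z)\le\cH(Y_v,vz)/v\qquad\text{for all $z$ and $v$.}
\end{equation}

Fix $\alpha\in(0,1)$. If $\bar\lambda v\le1-\alpha$, then $\PP(Y_v=0)\ge\alpha$ and $\cL(Y_v,\alpha)=0$. By continuity, the supremum defining $\ell(\alpha)$ is therefore attained at some $v\in(0,1]$. Let $x$ be an integer $\alpha$-quantile of $Y_v$. Then
\[
v\ell(\alpha)=\alpha x-\cH(Y_v,x),\qquad w\ell(\alpha)\ge\alpha x-\cH(Y_w,x)\quad\text{for }w<v .
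\]
Subtracting, using \eqref{eq:flux}, and letting $w\uparrow v$ gives
\begin{equation}\label{eq:touch}
\ell(\alpha)\le\Psi\big(\PP(Y_v\le x-1)\big).
\end{equation}

Let $z_\alpha=x/v$. We have $\cH(X,z_\alpha)\ge\alpha z_\alpha-\ell(\alpha)=\cH(Y_v,x)/v$, and \eqref{eq:below} shows that equality holds. In particular, $\PP(X<z_\alpha)\le\alpha$. Applying \eqref{eq:below} at $z_\alpha-1$,
\[
\PP(X+U\le z_\alpha)=\cH(X,z_\alpha)-\cH(X,z_\alpha-1)\ge\frac{\cH(Y_v,x)-\cH(Y_v,x-v)}{v}=\PP(Y_v\le x-1).
\]
The last equality holds because $v\le1$ and $Y_v$ is integer valued. By \eqref{eq:touch}, $\ell(\alpha)\le\Psi(\PP(X+U\le z_\alpha))$.

Now fix $z$. If $\PP(X\le z)=0$, there is nothing to prove. Otherwise, each $\alpha<\PP(X\le z)$ has $z_\alpha\le z$, so $\ell(\alpha)\le\Psi(\PP(X+U\le z))$. As $\alpha\uparrow\PP(X\le z)$, the left-hand side tends to $\E[X;X\le z]$.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:key}.}
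Let $U_1,U_2,\dots$ be i.i.d.\ uniform on $[0,1]$ and independent of $X$. Define
\[
N=\max\{j\ge0:X+U_1+\dots+U_j\le k\}.
\]
This variable plays the role of the list length in the doubled system. Apply \eqref{eq:wave} at $z=k-U_1-\dots-U_{j-1}$ and average. Since $\Psi$ is concave,
\[
\E[X;N+1\ge j]\le\Psi(\PP(N\ge j)),\qquad j\ge1 .
\]
Realize $\lambda$ on the same space so that $\lambda$ and $N$ are comonotone. The right-hand side is then $\E[\lambda;N\ge j]$. Multiplying by $y_{j-1}-y_j\ge0$, summing over $j$, and using $\E X=\E\lambda$ gives
\begin{equation}\label{eq:c1}
\E[\lambda y_N]\le\E[Xy_{N+1}].
\end{equation}

Given $X$, $N$ and $U_1,\dots,U_N$, the overshoot $X+U_1+\dots+U_{N+1}-k$ is uniform on an interval $[0,b]$ with $b\le1$. Its mean is thus at most $1/2$. Wald's identity gives $\frac12\E[N+1\,|\,X]\le k-X+\frac12$, that is, $\E[N/2\,|\,X]\le k-X$. Since $y$ is nonnegative and nonincreasing, Chebyshev's association inequality, applied given $X$, yields
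\begin{equation}\label{eq:c2}
\E[(N/2)\,y_{N+1}]\le\E[(k-X)\,y_{N+1}].
\end{equation}
By \eqref{eq:c1} and \eqref{eq:c2}, $\E\Gamma(\lambda)\le\E[\lambda y_N-(k-N/2)y_{N+1}]\le0$. The function $\Gamma$ is Lipschitz with constant $y_0$, so $\hat\E_T\Gamma(\lambda)\to\E\Gamma(\lambda)$ along the chosen sequence. \qedbox

\paragraph{Proof of Theorem \ref{thm:pool}.}
The upper bound follows from Proposition~\ref{prop:bd}. For the lower bound, apply that proposition to the doubled system with no cancellations, and set $y_q=y_{2k}$ for $q>2k$. Dividing \eqref{eq:bd} by two gives
\begin{equation}\label{eq:bd2}
V(2)\le F(\delta)-R(\delta)(k-q/2)y_{q+1}+\mu y_q
\end{equation}
for all $\delta$ and $q\le2k$. This also holds for $q>2k$, because $V(2)=\mu y_{2k}$.

Consider any informed policy in the original system, with any $\gamma\ge0$. If $Q>0$, then $R(\delta)\lambda\ge\mu$ by \eqref{eq:lambda}. Also, $\mu y_q\le p$. Hence $\mu y_q\le R(\delta)\lambda y_q+p\one_{\{Q=0\}}$ for every $q$. Substituting in \eqref{eq:bd2} and optimizing over $q$,
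\[
\frac{F(\delta)+p\one_{\{Q=0\}}-V(2)}{R(\delta)}\ge-\Gamma(\lambda).
\]
The clock-time integral of the left-hand side over $[0,\tau(T)]$ is the cost up to time $T$ minus $V(2)T$. In the time-changed filtration, $\tau(T)$ is a stopping time between $rT$ and $T\max_\delta R(\delta)$. Proposition~\ref{prop:key} now shows that the cost of the policy is at least $V(2)$. \qedbox

\paragraph{Proof of Corollary \ref{cor:price}.}
We may assume that $\max g>0$. Let $\varphi(y)=\max_\lambda\{g(\lambda)-\lambda y\}$, which is nonincreasing and tends to zero as $y\to\infty$. By insensitivity, the best stock-dependent reward $2J$ in the doubled market is the value of a unichain Markov decision process with finitely many states and compact action sets. With $q$ the number of free units, its optimality equations \citep[Section 8.4]{Put} are
\[
J=ky_1,\qquad J=\varphi(y_q)+b_q\quad(1\le q\le2k),\qquad\text{where } b_q=(k-q/2)y_{q+1}.
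\]
No sales occur in the lowest recurrent state, so $\varphi(y_{2k})=J<\varphi(0)$. Hence $y_{2k}>0$ and $b_{2k-1}>b_{2k}=0$. For $q\ge2$, $b_{q-1}>b_q$ implies $y_{q-1}>y_q$, which implies $b_{q-2}>b_{q-1}$. So $y_1>\dots>y_{2k}>0$.

Set $y_q=y_{2k}$ for $q>2k$. Given $\varepsilon>0$, choose $y_0\ge y_1$ with $\varphi(y_0)\le\varepsilon$. Then $g\le J+\varepsilon+\Gamma$ on $[0,\Lambda]$, and Proposition~\ref{prop:key} applies with $\tau_T=T$. \qedbox

\section{Proofs of Propositions \ref{prop:conv} and \ref{prop:K}}\label{app:aux}

In \eqref{eq:hjb}, the terms $\kappa wy$ and $-\chi y'$ are nonnegative and $\phi(y)$ is bounded. Hence $y'$ is bounded. The same equation then shows that $y'$ is Lipschitz on $[0,w]$ with constant $O(1+w)$.

\paragraph{Proof of Proposition \ref{prop:conv}.}
Let $y$ solve \eqref{eq:hjb} with $\chi=1/m$. In the $m$-fold pooled system with exponential repose, put $w=q/(m\sqrt n)$ and $y_q=y(w)$. As in Section~\ref{app:bd}, the cost of a stationary policy is the stationary mean of the expression in braces in \eqref{eq:bd}. After division by $m\sqrt n$, that expression is
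\begin{align*}
&F(\delta)-(\sqrt n+\theta(\delta))y_{q+1}+R(\delta)wy_{q+1}+(\sqrt n+\gamma w)y_q\\
&\qquad=F(\delta)-\theta(\delta)y(w)+\kappa wy(w)-y'(w)/m+O\big((1+w)/\sqrt n\big).
\end{align*}
The main term is at least $\beta^*(1/m)$, with equality when $\delta$ attains $\phi(y(w))$. Under every stationary policy, the stationary probabilities satisfy $\pi_{q+1}/\pi_q\le e^{(\theta_L-w)/\sqrt n}$. So the mean of $w$ is bounded uniformly in $n$ and in the policy, and the mean error tends to zero. \qedbox

\paragraph{Proof of Proposition \ref{prop:K}.}
(i) Let hats denote Laplace transforms. By the Paley--Wiener theorem \citep[Theorem 2.4.1]{GLS}, $K$ is integrable if $1+\gamma\hat{\bG}(z)\neq0$ for ${\rm Re}\,z\ge0$. At $z=0$, this quantity equals $\kappa$. For $z\ne0$, it equals $(z+\gamma-\gamma\E e^{-zS})/z$, which is nonzero because $|z+\gamma|>\gamma$. Integrating \eqref{eq:K} gives $\int K=1/\kappa$. Note also that $K-\bG$ is continuous, so $K$ is right-continuous with $K(0)=1$.

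(ii) If $\gamma=0$, then $K=\bG$. Next suppose that the hazard rate is nonincreasing, that is, $\bG$ is log-convex. Positivity of $K$ is classical in this case, and we include the short argument. The continuous function $\psi=K/\bG$ satisfies
\[
\psi(t)=1-\gamma\int_0^tK(s)\frac{\bG(t-s)}{\bG(t)}\,ds .
\]
The ratio in the integrand is nonincreasing in $t$ and at most $1/\bG(s)$. If $t_0$ were the first zero of $\psi$, we would have $0\le\psi(t)\le\gamma\int_t^{t_0}\psi(s)ds$ for $t\le t_0$. Gronwall's inequality would then give $\psi(0)=0$, a contradiction.

Finally, suppose that $\bG_e/\bG$ is nonincreasing where $\bG>0$. Integrating \eqref{eq:K} gives $v=\bG_e-\gamma\,\bG_e*K$. Let $t_0=\inf\{t:K(t)<0\}$ and suppose that $t_0<t^*$. Then $\bG_e(t_0)\ge v(t_0)>0$. Put $c=\bG(t_0)/\bG_e(t_0)>0$. Since $\bG\le c\,\bG_e$ on $[0,t_0]$, we obtain $K(t_0)\ge c\,v(t_0)>0$. This contradicts the right-continuity of $K$.

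(iii) Fix $t<t^*$ and let $b=1-\gamma\int_0^tK\ge v(t)>0$. We have $K_s(t)=b$ for $s>t$, and $K_s(t)\le0$ for $s\le t$. Hence $K(t)=\E K_S(t)\le b\bG(t)$, and
\[
\E[K_S(t)^2]\ge b^2\bG(t)\ge v(t)K(t).
\]
Since $v'=-\kappa K$ almost everywhere, integration gives the claim. \qedbox

\section{Proofs of Theorem \ref{thm:ht} and Corollary \ref{cor:ratio}}\label{app:ht}

\paragraph{Proof of Theorem \ref{thm:ht}.}
The upper bound follows from Propositions~\ref{prop:bd} and~\ref{prop:conv}. The last assertion follows from the first lower bound and Proposition~\ref{prop:conv}. We prove the two lower bounds together. Let $(\Sigma,\chi)$ be $(\Sigma^{\rm in},1/2)$ for informed policies and $(\Sigma^{\rm tr},\chi_G)$ for tracking policies. In both cases,
\begin{equation}\label{eq:dom}
\kappa\Sigma(t)\ge\chi\,(1-v(t)^2),\qquad t<t^*.
\end{equation}
Take policies whose costs, divided by $\sqrt n$, converge along a subsequence to some $C<\infty$. We must show that $C\ge\beta^*(\chi)$. We work in clock time, and we set all processes to zero at negative times.

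\medskip\noindent\emph{Step 1: A linear representation.}
Since $R(\delta)=1+O(1/\sqrt n)$ and costs are nonnegative, we can choose $T_n\ge n$ so large that the following holds. If $\bu$ is uniform on $[0,T_n]$ and independent of everything else, then
\[
\E F(\delta(\bu))+p\sqrt n\,\PP(Q(\bu)=0)\le C+o(1),\qquad \sqrt n\,\E\bG_e(\bu)\to0 .
\]
Passing to a subsequence, we may assume that $\delta(\bu)$ converges in law to some $\delta^\infty$ and that $\sqrt n\,\PP(Q(\bu)=0)\to\iota$. Then
\begin{equation}\label{eq:C}
\E F(\delta^\infty)+p\,\iota\le C .
\end{equation}
Write $\|x\|=\E|x(\bu)|$ for a process $x$. Convolution with an integrable function is a bounded operation for this norm, uniformly in $n$.

Let $W=Q/\sqrt n$ and $\xi=\theta(\delta)+\sqrt n\,\one_{\{Q=0\}}$. By \eqref{eq:lambda}, $(n-\lambda)/\sqrt n=(\xi-\gamma W)/R$. Write the number in repose as $\bG*\lambda+Z$, where $Z(u)$ is a compensated count with mean zero. Then
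\begin{equation}\label{eq:rep}
W=\sqrt n\,\bG_e+\bG*\big((\xi-\gamma W)/R\big)-Z/\sqrt n .
\end{equation}
We have $\|\xi\|=O(1)$. Taking expectations in \eqref{eq:rep} and using $W\ge0$ gives $\|W\|=O(1)$. Hence $\|\lambda-n\|=O(\sqrt n)$.

We represent the entries into repose as those points $(x,z,s)$ of a Poisson measure with intensity $dx\,dz\,G(ds)$ for which $0\le z\le\lambda(x)$. For an informed policy, this is the standard Poisson embedding on an enlarged filtration \citep[see][]{BM}, which we denote by $(\cG_u)$. For a tracking policy, we construct the system from the Poisson measure and the seed. In that case, $\cG_u$ is generated by the seed, the pairs $(x,z)$ with $x\le u$, and the marks $s$ with $x+s\le u$. In both cases $\xi$ is adapted, and we take $\cG_u$ trivial for $u<0$.

Let $\tilde\Pi$ be the compensated Poisson measure. Define $Z^0$ in the same way as $Z$, but using the points with $z\le n$. The It\^o isometry gives $\E(Z-Z^0)^2=\bG*\E|\lambda-n|$, so $\|Z-Z^0\|=O(n^{1/4})$. Therefore, up to an error whose norm tends to zero, $W+\gamma\,\bG*W$ equals $\bG*\xi-Z^0/\sqrt n$. We apply the map $x\mapsto x-\gamma K*x$ and use \eqref{eq:K} to obtain
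\begin{equation}\label{eq:rep2}
\|W-K*\xi+\cZ\|\to0,\qquad \cZ(u)=\frac1{\sqrt n}\int_{\{0\le x\le u,\ z\le n\}}K_s(u-x)\,d\tilde\Pi .
\end{equation}
Both $|K_s(a)|$ and $\int\E|K_S(a)|\,da$ are at most $1+\gamma\int|K|$. Hence $\E\cZ(u)^2$ is bounded.

\medskip\noindent\emph{Step 2: Forecasts of the noise.}
Let $\cZ_t(u)=\E[\cZ(u)\,|\,\cG_{u-t}]$. The mean square error $\E(\cZ(u)-\cZ_t(u))^2$ does not depend on $n$, and it tends to $\Sigma(t)$ as $u\to\infty$. Indeed, the points after $u-t$ contribute $\Sigma^{\rm in}(t)$. For tracking policies, the earlier points with hidden marks contribute the second term of $\Sigma^{\rm tr}(t)$. In particular, $\Sigma$ is nondecreasing and $\Sigma(0)=0$.

The function $\Sigma$ is also continuous. To see this, write the second term as
\[
\int_t^\infty\bG(a-t)\,{\rm Var}(K_S(a)\,|\,S>a-t)\,da .
\]
The integrand is at most $\E K_S(a)^2$, and it is continuous in $t$ unless $a-t$ is an atom of $G$. So dominated convergence applies.

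Fix $t'\le t$. Given $\bu$ and $\cG_{\bu-t}$, the increment $\cZ_{t'}(\bu)-\cZ_t(\bu)$ is a sum of independent centered terms, one for each hidden mark, plus an independent compensated Poisson integral. The terms and the integrand are uniformly $O(1/\sqrt n)$. By the $L^1$ Berry--Esseen theorem \citep[Chapter 4]{CGS}, a sum of independent centered variables bounded by $b$ is within $O(b)$, in Wasserstein distance, of the normal law with the same variance. This covers the Poisson integral too, since it is a limit of such sums.

The conditional variance of the increment is a function of $\bu$ plus $1/n$ times a sum of bounded terms over the points with hidden marks. Given $\bu$, these points form a Poisson process of total intensity at most $n$. So the conditional variance converges in $L^2$ to $\Sigma(t)-\Sigma(t')$. We conclude that
\begin{equation}\label{eq:clt}
\text{the conditional law of $\cZ_{t'}(\bu)-\cZ_t(\bu)$ tends to ${\rm Normal}(0,\Sigma(t)-\Sigma(t'))$}
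\end{equation}
in mean Wasserstein distance.

\medskip\noindent\emph{Step 3: The convex lower bound.}
For a level $v\in(0,1]$, let $t_v$ be the first time at which $v(\cdot)$ equals $v$. Let $t'_v$ be the first time at which $\kappa\Sigma$ equals $\chi(1-v^2)$. Both are nonincreasing in $v$ and vanish at $v=1$. By \eqref{eq:dom}, $t'_v\le t_v<t^*$. Define
\[
Y^n_v=\frac1v\Big(\int_{t_v}^\infty K(t)\,\xi(\bu-t)\,dt-\cZ_{t'_v}(\bu)\Big).
\]
For each $v$, these variables are bounded in $L^1$.

Let $\Theta(\alpha)=-\cL(-\theta(\delta^\infty),\alpha)$. For $t$ in a bounded set, the laws of $\bu-t$ and $\bu$ differ by $O(1/n)$ in total variation, while $\xi=O(\sqrt n)$. Hence $\E\xi(\bu-t)\to\Theta(1)+\iota$, and
\begin{equation}\label{eq:HL}
\E[\xi(\bu-t);A]\le\Theta(\PP(A))+\iota+o(1)
\end{equation}
uniformly over events $A$ and bounded $t$. Since $\int_{t_v}^\infty K=v/\kappa$, dominated convergence gives $\E Y_v^n\to(\Theta(1)+\iota)/\kappa$ for every $v$. Set
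\[
\ell(\alpha)=\sup_{0<v\le1}\ \limsup_{n\to\infty}\cL(Y^n_v,\alpha),\qquad0\le\alpha<1 .
\]
This function is convex and at most $\alpha(\Theta(1)+\iota)/\kappa$. It is nonnegative, because $\E|Y_1^n-W(\bu)|\to0$ by \eqref{eq:rep2}. So $\ell=\cL(X,\cdot)$ for some integrable $X\ge0$. By \eqref{eq:dual},
\begin{equation}\label{eq:liminf}
\liminf_{n\to\infty}\cH(Y^n_v,z)\ge\cH(X,z)\qquad\text{for all $v$ and $z$.}
\end{equation}

Fix $\rho\in(0,1)$. Let $X_\rho=\rho X+\sqrt{\chi(1-\rho^2)/\kappa}\;\zeta$, where $\zeta$ is an independent standard normal variable. For any $v$, write
\begin{equation}\label{eq:split}
Y_v^n=\tilde Y^n+\frac1v\int_{t_v}^{t_{\rho v}}K(t)\,\xi(\bu-t)\,dt,\qquad
\tilde Y^n=\rho Y^n_{\rho v}-\frac{\cZ_{t'_v}(\bu)-\cZ_{t'_{\rho v}}(\bu)}{v}.
\end{equation}
Because $t'_{\rho v}\le t_{\rho v}$, the variable $Y^n_{\rho v}$ is determined by $\bu$ and $\cG_{\bu-t'_{\rho v}}$. By \eqref{eq:clt}, the last fraction in \eqref{eq:split} is asymptotically normal with variance $\chi(1-\rho^2)/\kappa$, given that information. Thus, \eqref{eq:liminf} and Fatou's lemma give $\liminf_n\cH(\tilde Y^n,z)\ge\cH(X_\rho,z)$ for every $z$.

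For $\alpha\in(0,1)$, the $\alpha$-quantiles of $\tilde Y^n$ are bounded, and $\cH$ is 1-Lipschitz in $z$. Hence \eqref{eq:dual} gives $\limsup_n\cL(\tilde Y^n,\alpha)\le\cL(X_\rho,\alpha)$. Now integrate \eqref{eq:split} over an event of probability $\alpha$ that attains $\cL(\tilde Y^n,\alpha)$. On $[t_v,t_{\rho v}]$, the function $K$ is nonnegative by Condition (M), and its integral is $v(1-\rho)/\kappa$. Using \eqref{eq:HL}, letting $n\to\infty$, and taking the supremum over $v$, we obtain
\[
\cL(X,\alpha)\le\cL(X_\rho,\alpha)+\frac{1-\rho}{\kappa}\big(\Theta(\alpha)+\iota\big),\qquad0<\alpha<1 .
\]
Choosing $\alpha=\PP(X_\rho\le z)$ and using \eqref{eq:dual} gives
\begin{equation}\label{eq:step}
\cH(X_\rho,z)-\cH(X,z)\le\frac{1-\rho}{\kappa}\big(\Theta(\PP(X_\rho\le z))+\iota\big),\qquad z\in\mathbb R .
\end{equation}

\medskip\noindent\emph{Step 4: Testing against the Bellman equation.}
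Let $y$ solve \eqref{eq:hjb}. Given $\varepsilon>0$, extend it to a nonincreasing $C^1$ function on $\mathbb R$ with bounded derivative and $y(-\infty)\le p+\varepsilon$. Let $f'=-y$. Since $y(\infty)=0$,
\[
f(b)-f(a)=\int f''(z)\big[(z-b)^+-(z-a)^+\big]dz .
\]
Integrating \eqref{eq:step} against $f''\ge0$ therefore gives
\[
\frac{\kappa}{1-\rho}\,\E\big[f(X_\rho)-f(X)\big]\le\int\Theta(\PP(X_\rho\le z))f''(z)\,dz+(p+\varepsilon)\iota .
\]
Let $\rho\uparrow1$. The functions $f'$ and $f''$ are bounded and continuous, and $X$ is integrable. By Taylor's formula, the left-hand side tends to $\E[\kappa Xy(X)-\chi y'(X)]$.

Realize $\delta^\infty$ so that $\theta(\delta^\infty)$ and $-X$ are comonotone. Then $\Theta(\PP(X\le z))=\E[\theta(\delta^\infty);X\le z]$, and the integral on the right tends to $\E[\theta(\delta^\infty)y(X)]$. Since $X\ge0$, Equations \eqref{eq:hjb} and \eqref{eq:C} now give
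\[
\beta^*(\chi)\le\E\big[\kappa Xy(X)-\chi y'(X)-\theta(\delta^\infty)y(X)+F(\delta^\infty)\big]\le C+\varepsilon\iota .
\]
Letting $\varepsilon\downarrow0$ completes the proof. \qedbox

The next lemma is used for Corollary~\ref{cor:ratio} and for Theorem~\ref{thm:sharp}.

\begin{lemma}\label{lem:sub}
Let $\tilde y$ be a bounded $C^1$ function on $[0,\infty)$ with bounded derivative and $\tilde y(0)\le p$. If $\kappa w\tilde y-\chi\tilde y'-\phi(\tilde y)\ge b$ for all $w\ge0$, then $\beta^*(\chi)\ge b$.
\end{lemma}

\begin{proof}
Let $y$ solve \eqref{eq:hjb}, and let $\delta(w)$ attain $\phi(y(w))$. Let $\pi$ be the probability density on $[0,\infty)$ with $\chi\pi'=(\theta(\delta(w))-\kappa w)\pi$. Since $-\phi(\tilde y)\le F(\delta)-\theta(\delta)\tilde y$, integrating the hypothesis against $\pi$ gives
\[
b\le\int F(\delta)\pi-\chi\int(\pi\tilde y)'=\int F(\delta)\pi+\chi\pi(0)\tilde y(0).
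\]
The same computation for $y$ gives $\beta^*(\chi)=\int F(\delta)\pi+\chi\pi(0)p$.
\end{proof}

\paragraph{Proof of Corollary \ref{cor:ratio}.}
By Theorem~\ref{thm:ht} and Proposition~\ref{prop:conv}, it suffices to bound $\beta^*(1)/\beta^*(\chi)$. Let $y$ solve \eqref{eq:hjb} with $\chi$ replaced by one. Put $\tilde y=hy$, where
\[
h(w)=\exp\Big\{-\frac{1-\chi}{\chi}\int_0^w(\theta_L-\kappa x)^+dx\Big\}.
\]
Since $\phi$ is convex with $\phi(0)=0$, we have $\phi(hy)\le h\phi(y)$. Also, $\phi(y)\le\theta_Ly$. Hence
\[
\kappa w\tilde y-\chi\tilde y'-\phi(\tilde y)\ge\chi h\beta^*(1)+(1-\chi)(\kappa w-\theta_L)hy-\chi h'y\ge\chi\,h(\infty)\,\beta^*(1),
\]
and Lemma~\ref{lem:sub} gives the first bound. If $\theta_L\le0$, take $\tilde y(w)=y(w/\sqrt\chi)$ instead. The left-hand side then equals $\sqrt\chi\,\beta^*(1)-(1-\sqrt\chi)\phi(\tilde y)$, which is at least $\sqrt\chi\,\beta^*(1)$. \qedbox

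\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

For a large constant $h$, take $\theta_0=-h^2$, $\eta_1=F_1=h^2+h$ and $p=2$. Thus $\theta_L=h$ and $\kappa=1$. We show that
\begin{equation}\label{eq:goal}
\beta^*(\chi)\ge h^2+\frac{2\chi\log h}{h},\qquad
\limsup_{n\to\infty}\frac{J^{{\rm tr},n}_G}{\sqrt n}\le h^2+\frac{\log h+O(1)}{h},
\end{equation}
where $O(1)$ refers to $h\to\infty$. Since $2\chi>1$, this proves the first assertion for large $h$. The second then follows from Proposition~\ref{prop:conv} with $\chi=1/m$.

\paragraph{The Brownian cost.}
Let $b=2\chi\log h/h$ and
\[
z(w)=\frac1\chi\int_w^\infty(b-x)^+e^{h(x-w)/\chi}\,dx .
\]
Then $-\chi z'-hz=(b-w)^+$, and $z(0)\le\chi h^{-2}e^{hb/\chi}=\chi\le1$. The function $\tilde y=1+z$ satisfies $\tilde y(0)\le p$ and $\phi(\tilde y)=hz-h^2$. Hence
\[
w\tilde y-\chi\tilde y'-\phi(\tilde y)\ge w+(b-w)^++h^2\ge h^2+b,
\]
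and Lemma~\ref{lem:sub} gives the first inequality in \eqref{eq:goal}.

\paragraph{A tracking policy.}
We use a leaky bucket. While the list is empty, the manager simulates fictitious completions at rate $n$. Together with the actual completions, these form the \emph{potential completions}. In clock time, their intensity is $\lambda_0=n/(1-h^2/\sqrt n)$ when the activity is off, and $\lambda_1=n/(1+h/\sqrt n)$ when it is on. Let
\[
d_0=\frac{\sqrt n}{h},\qquad d_1=\frac{\sqrt n\log h}{h},\qquad a=n-d_0-d_1-1 .
\]
For large $h$ and then large $n$, we have $\lambda_1<a<\lambda_0$.

The manager keeps a counter $D\in[-d_0,d_1+1]$, starting at $-d_0$. In clock time, it decreases at rate $a$ whenever it is above $-d_0$. A potential completion that finds $D\le d_1$ is \emph{counted}, and it raises $D$ by one. The activity is on exactly when $D>0$. The process $D$ regenerates at $-d_0$. Let $\epsilon$ be the long-run fraction of clock time spent there, and let $\omega$ be the rate of uncounted potential completions. The rate of all potential completions is then $\bar\lambda=a(1-\epsilon)+\omega$.

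Each interval $(u-1,u]$ contains at most $a+d_0+d_1+1=n$ counted epochs. So the counted epochs satisfy $t'_j\ge t'_{j-n}+1$. Since each repose lasts one unit, the $j$th actual completion $t_j$ is the first potential completion after $t_{j-1}$ and, if $j>n$, after $t_{j-n}+1$. (Ties have probability zero.) By induction, $t_j\le t'_j$ for all $j$. Hence fictitious completions occur at rate at most $\omega$.

Let $\lambda^c(D)$ be the intensity of counted epochs. It is $\lambda_0$ for $D\le0$, $\lambda_1$ for $0<D\le d_1$, and zero for $D>d_1$. Let $\nu_0,\nu_1>0$ solve
\[
\lambda_0(1-e^{-\nu_0})=a\nu_0,\qquad\lambda_1(e^{\nu_1}-1)=a\nu_1 .
\]
In steady state, the drifts of $e^{\nu_1D}$ and $e^{-\nu_0D}$ have mean zero. That is,
\[
\E\big[e^{\nu_1D}\big(\lambda^c(D)-\lambda_1\one_{\{D>-d_0\}}\big)\big]=0,\qquad
\E\big[e^{-\nu_0D}\big(\lambda_0\one_{\{D>-d_0\}}-\lambda^c(D)\big)\big]=0 .
\]
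Since $\omega=\lambda_1\PP(D>d_1)$, the first identity gives
\[
\omega e^{\nu_1d_1}\le(\lambda_0-\lambda_1)\PP(D\le0)+\lambda_1\epsilon=\bar\lambda-\lambda_1+\lambda_1\epsilon\le a-\lambda_1+\omega .
\]
The second gives $\lambda_0\epsilon\,e^{\nu_0d_0}\le\lambda_0-\E\lambda^c(D)=\lambda_0-a+a\epsilon$. Therefore
\begin{equation}\label{eq:rates}
\omega\le\frac{a-\lambda_1}{e^{\nu_1d_1}-1},\qquad a\epsilon\le\frac{\lambda_0-a}{e^{\nu_0d_0}-1}.
\end{equation}

In real time, potential completions occur at rate $n$, so the long-run average of $R(\delta)$ is $n/\bar\lambda$. The activity cost rate is $\sqrt n\,h^2+n(R(\delta)-1)$. The expected idleness cost is twice the expected number of fictitious completions. Hence the cost of the policy is at most
\[
\sqrt n\,h^2+\frac n{\bar\lambda}\,(n-\bar\lambda+2\omega)=\sqrt n\,h^2+\frac n{\bar\lambda}\,(n-a+a\epsilon+\omega).
\]

Let $x=(1+\log h)/h$. As $n\to\infty$, we have $n/\bar\lambda\to1$ and $(n-a)/\sqrt n\to x$. Moreover, $\sqrt n\,\nu_0\to2(h^2+x)$ and $\sqrt n\,\nu_1\to2(h-x)$. By \eqref{eq:rates}, the upper limit of the cost divided by $\sqrt n$ is at most
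\[
h^2+x+\frac{h^2+x}{e^{2(h^2+x)/h}-1}+\frac{h-x}{e^{2(h-x)(\log h)/h}-1}.
\]
Both fractions are $O(1/h)$ as $h\to\infty$. This proves the second inequality in \eqref{eq:goal}. \qedbox

\end{document}
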